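\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Path-Length Proof of Convergence for Hybrid Federated Split Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hybrid federated split learning (HFSL), some workers train the whole model with current gradients, while the others share the model with an edge server and train with delayed gradients. Yin, Chen and Tao bounded the optimality gap of HFSL by estimating the drift of the two kinds of workers separately. In this paper, we give a shorter proof that needs no auxiliary lemma and never distinguishes between the workers. The point at which a worker evaluates its gradient cuts the worker's path into two pieces, and the gradient error is controlled by their total length, which is the same wherever the cut falls. The proof gives the same convergence rate with at most half the error term, and it allows arbitrary delays within a round. The original argument tacitly takes all workers to perform equally many local iterations. We extend ours to unequal numbers, obtain the original bound under an explicit condition, and show by an example that some condition is necessary.
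\end{abstract}

\section{Introduction}
Wireless devices can train a common model without sharing their data in two well-known ways. In federated learning (FL) \cite{federated}, each device, or worker, updates a full copy of the model, and a server periodically averages the copies. In split learning (SL) \cite{split}, a worker hands some layers to the server, which saves computation at the price of frequent transmissions.

The hybrid federated split learning (HFSL) framework of Yin, Chen and Tao \cite{hfsl} lets each worker use either mode. A worker that splits its model keeps two minibatches in progress, so its gradients arrive one iteration late. The main theorem of \cite{hfsl} states that, despite this delay, the optimality gap contracts by a factor $1-\mu\eta$ per local iteration up to an explicit error term, where $\mu$ is the strong convexity constant and $\eta$ is the learning rate.

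The proof in \cite{hfsl} carries two families of iterates through every step, and it rests on a lemma with one drift estimate for each family. However, the only fact about a delayed iterate that the theorem needs is that the worker has visited it during the current round. This observation leads to the proof given here.

\subsection{Related Work}
Analyses of FL commonly follow the average of the local models, an approach that Stich \cite{stich} adapted from the perturbed iterate framework \cite{mania}. The average performs gradient descent with an error, and the effect of one such step on a strongly convex function is given by Friedlander and Schmidt \cite[Lemma~2.1]{fs}. The error is then bounded through the drift of the workers from their average. In \cite[Lemma~1]{yu}, the drift of each worker is estimated by expanding both its iterate and the average into sums of gradients. In \cite[Lemma~3.3]{stich} and \cite{li}, the mean drift is estimated by bounding a variance by a second moment. We keep the averaged sequence, reprove the inequality of \cite{fs} in two lines, and borrow the variance identity from \cite{stich,li}. However, these drift estimates concern current iterates only. The proof in \cite{hfsl}, which is the only earlier proof of its theorem that we know, accordingly carries out the calculation of \cite{yu} a second time for delayed iterates.

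Delays have also been studied in other models. Asynchronous local updates are treated in \cite[Theorem~5.1]{stich}. In \cite[Lemma~4]{zheng}, the distance from a stale server iterate to the current one is bounded by the length of the intervening path. Both bounds grow with the delay. For split architectures, convergence on heterogeneous data is analyzed in \cite{han}, and the pipeline of \cite{liu} avoids stale gradients by updating only at batch boundaries. These results do not give the bound of \cite{hfsl}.

Two known facts bear on the statement of the theorem. A strongly convex function cannot have bounded gradients on the whole space \cite{nguyen}, so such a bound should be imposed along the iterates, as in \cite{stich}. Besides, averaging after unequal numbers of local iterations can drive FL to the minimizer of a different objective \cite{fednova}.

\subsection{Contributions and Outline}
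Our results are the following.
\begin{itemize}
\item We give a self-contained proof of the convergence bound of HFSL. A single chain of inequalities, (\ref{path}) below, replaces both parts of the drift lemma of \cite{hfsl} together with the calculation that applies them. Neither the splitting decisions nor the delays appear in it.

\item The same proof gives a stronger bound. The error term is at most half the original one, its constant is sharp, and it is valid for every pattern of delays within a round.

\item We treat unequal numbers of local iterations, which the statement in \cite{hfsl} permits but its proof does not handle. We prove a bound for all such cases and a sufficient condition for the original bound. We also show that the original bound can fail there once the gradient assumption is put in a satisfiable form.
\end{itemize}

Section \ref{sys} describes the training process. Section \ref{converge} states the assumptions and the bounds and discusses their scope, and Section \ref{con} concludes. The proofs are in the appendices.

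\section{System Model}
\label{sys}
There are $K$ workers. Worker $k$ holds $D_k$ samples, has the weight $p_k=D_k/\sum_{j}D_j$, and has a differentiable local loss $F_k:\mathbb{R}^d\to\mathbb{R}$. Training seeks to minimize $F=\sum_{k}p_kF_k$.

\subsection{Hybrid Federated Split Learning}
In global round $t\geq 1$, worker $k$ starts from $\bm{w}^0_{k,t}=\bm{W}_{t-1}$ and makes $N_k\geq 1$ local updates
\begin{equation}
\label{update}
\bm{w}^n_{k,t}=\bm{w}^{n-1}_{k,t}-\eta\nabla F_k(\bm{z}^n_{k,t}),\quad n=1,\dots,N_k,
\end{equation}
where $\eta>0$. We call $\bm{z}^n_{k,t}$ the \emph{query point}. The server then forms $\bm{W}_t=\sum_k p_k\bm{w}^{N_k}_{k,t}$.

Let $N=\max_k N_k$, which is written $N^{\max}$ in \cite{hfsl}. A worker that has finished stays where it is, so $\bm{w}^n_{k,t}=\bm{w}^{N_k}_{k,t}$ for $n>N_k$. The average $\overline{\bm{w}}^n_t=\sum_k p_k\bm{w}^n_{k,t}$ therefore runs from $\overline{\bm{w}}^0_t=\bm{W}_{t-1}$ to $\overline{\bm{w}}^N_t=\bm{W}_t$.

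\subsection{Delayed Gradients}
The indicator $I_k$ equals $1$ if worker $k$ keeps the whole model and $0$ if it splits the model. In HFSL, the query point is $\bm{w}^{n-1}_{k,t}$ in the first case and $\bm{w}^{\max\{n-2,0\}}_{k,t}$ in the second. We require only that
\begin{equation}
\label{query}
\bm{z}^n_{k,t}\in\{\bm{w}^0_{k,t},\bm{w}^1_{k,t},\dots,\bm{w}^{n-1}_{k,t}\}.
\end{equation}
As in the analysis of \cite{hfsl}, the update (\ref{update}) uses the exact gradient of the local loss. Expectations are over any randomness in $\bm{W}_0$ and in the choice of the query points.

\section{Convergence Analysis of HFSL}
\label{converge}
This section lists the assumptions, states the bounds, and compares them with the statement printed in \cite{hfsl}.

\subsection{Assumptions}
\begin{assumption}
\label{smooth}
($L$-smoothness) For all $k$, $\bm{x}$ and $\bm{y}$,
\begin{align}
\|\nabla F_k(\bm{y})-\nabla F_k(\bm{x})\|&\leq L\|\bm{y}-\bm{x}\|, \label{lip}\\
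F_k(\bm{y})-F_k(\bm{x})&\leq\langle\nabla F_k(\bm{x}),\bm{y}-\bm{x}\rangle+\frac{L}{2}\|\bm{y}-\bm{x}\|^2. \label{upper}
\end{align}
\end{assumption}

\begin{assumption}
\label{strong}
($\mu$-strong convexity) For some $\mu>0$ and all $\bm{x}$ and $\bm{y}$,
\begin{equation}
\label{lower}
F(\bm{y})-F(\bm{x})\geq\langle\nabla F(\bm{x}),\bm{y}-\bm{x}\rangle+\frac{\mu}{2}\|\bm{y}-\bm{x}\|^2.
\end{equation}
\end{assumption}

\begin{assumption}
\label{bounded}
(Bounded gradients) Every gradient used in (\ref{update}) satisfies $\mathbb{E}\|\nabla F_k(\bm{z}^n_{k,t})\|^2\leq G^2$.
\end{assumption}

\begin{assumption}
\label{optimum}
(Global optimum) $F$ attains its minimum at a point $\bm{w}^{\ast}$.
\end{assumption}

These are the assumptions used by the proof in \cite{hfsl}. That proof takes $L$-smoothness to mean both (\ref{lip}) and its standard consequence (\ref{upper}); see \cite[Appendix~B]{hfsl}. The gradient bound is imposed there at every point, whereas we need it only at the query points.

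\subsection{Analysis of Convergence Bound}
Write $\Delta(\bm{w})=F(\bm{w})-F(\bm{w}^{\ast})$ and $\rho=1-\mu\eta$. Averaging (\ref{upper}) over $k$ shows that $F$ satisfies it too. Hence $\mu\leq L$, and $0\leq\rho<1$ when $\eta\leq 1/L$. For per-iteration errors $u(1),\dots,u(N)$, denote the error accumulated over $\tau$ rounds by
\begin{equation}
\label{hat}
\hat{u}=\sum_{t=0}^{\tau-1}\sum_{n=0}^{N-1}\rho^{Nt+n}\,u(N-n).
\end{equation}
In this notation, \cite[Theorem~1]{hfsl} asserts for $\eta\leq 1/L$ that
\begin{equation}
\label{original}
\mathbb{E}[\Delta(\bm{W}_{\tau})]\leq\rho^{N\tau}\,\mathbb{E}[\Delta(\bm{W}_0)]+\hat{\alpha},
\end{equation}
where
\begin{equation}
\label{alpha}
\alpha(n)=\eta^3G^2L^2\sum_{k}p_k\Big(2I_k(n-1)^2+(1-I_k)\big((n-1)^2+(n-2)^2\big)\Big).
\end{equation}
Its proof lets every worker take a gradient step at every $n\leq N$, which means that $N_k=N$ for all $k$. We begin with this setting. The coefficient of $p_k$ in the sum in (\ref{alpha}) is at least $(n-1)^2$, so
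\begin{equation}
\label{beta}
\beta(n)\triangleq\frac{1}{2}\eta^3G^2L^2(n-1)^2\leq\frac{1}{2}\alpha(n).
\end{equation}

\begin{theorem}
\label{main}
Let Assumptions \ref{smooth}--\ref{optimum} hold, let $\eta\leq 1/L$, and let $N_k=N$ for all $k$. For any query points satisfying (\ref{query}),
\begin{equation}
\label{new}
\mathbb{E}[\Delta(\bm{W}_{\tau})]\leq\rho^{N\tau}\,\mathbb{E}[\Delta(\bm{W}_0)]+\hat{\beta}.
\end{equation}
In particular, (\ref{original}) holds, even with $\hat{\alpha}/2$ in place of $\hat{\alpha}$.
\end{theorem}
\begin{proof}
See Appendix \ref{proof1}.
\end{proof}

For unequal $N_k$, let $N^{\min}=\min_kN_k$, and let $\pi_n=\sum_{k:N_k<n}p_k$ be the weight of the workers that have finished before iteration $n$. Define
\begin{equation}
\gamma(n)=\frac{1}{2}\eta G^2\big(\eta L(n-1)+\pi_n\big)^2.
\end{equation}

\begin{theorem}
\label{unequal}
Let Assumptions \ref{smooth}--\ref{optimum} hold and let $\eta\leq 1/L$. For any $N_1,\dots,N_K$ and any query points satisfying (\ref{query}),
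\begin{equation}
\label{general}
\mathbb{E}[\Delta(\bm{W}_{\tau})]\leq\rho^{N\tau}\,\mathbb{E}[\Delta(\bm{W}_0)]+\hat{\gamma}.
\end{equation}
Moreover, (\ref{original}) holds whenever
\begin{equation}
\label{condition}
\pi_N\leq\eta L(N^{\min}-1).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{proof2}.
\end{proof}

\subsection{Discussion}
\subsubsection{Effect of the Delay}
It is observed in \cite{hfsl} that the rate $\rho$ does not depend on the splitting decisions. By Theorem \ref{main}, for a given $G$ the error term need not depend on them either.

The factor $1/2$ in the definition of $\beta$ cannot be lowered. Take one splitting worker with $F(w)=w^2/2$, $L=\mu=1$, $N=2$, $\tau=1$ and $W_0=G$. Both query points equal $G$, so $W_1=(1-2\eta)G$. As $\eta\uparrow 1$, the first term on the right of (\ref{new}) vanishes, while $\Delta(W_1)$ and $\hat{\beta}=\eta^3G^2/2$ both tend to $G^2/2$.

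\subsubsection{The Gradient Assumption}
Assumption 3 of \cite{hfsl} is printed with $F_k$ where its name and its use indicate $\nabla F_k$, and it is required on all of $\mathbb{R}^d$. Under (\ref{lower}), both $F$ and $\|\nabla F\|$ are unbounded, so neither version can be satisfied (cf.\ \cite{nguyen}). Read literally, the theorem of \cite{hfsl} is thus vacuously true for all $N_k$. Our proofs make no use of this. They work under Assumption \ref{bounded}, which is weaker and can be satisfied.

\subsubsection{Unequal Numbers of Iterations}
Condition (\ref{condition}) holds when the $N_k$ are equal, and for arbitrary $N_k$ when $\eta L(N^{\min}-1)\geq 1$. For the counts $450$, $600$ and $750$ that arise in the simulations of \cite{hfsl}, it covers $1/449\leq\eta L\leq 1$.

Without any condition, (\ref{original}) is false under Assumptions \ref{smooth}--\ref{optimum}, as a quadratic example of the kind used in \cite{fednova} shows. Take two workers without splitting, with
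\begin{equation}
p_1=p_2=\tfrac12,\quad F_1(w)=\tfrac12(w+1)^2,\quad F_2(w)=\tfrac12(w-1)^2,\quad N_1=2,\quad N_2=4.
\end{equation}
Then $L=\mu=1$ and $\Delta(w)=w^2/2$. Let $W_0=0$ and $\eta=0.01$. All iterates stay in $[-1,1]$, so we may take $G=2$. The global model satisfies
\begin{equation}
W_t=\frac{\rho^2+\rho^4}{2}\,W_{t-1}+\frac{\rho^2-\rho^4}{2},\qquad\text{so}\qquad\lim_{t\to\infty}W_t=\frac{\rho^2}{2+\rho^2}.
\end{equation}
Hence $\Delta(W_{\tau})>0.05$ for large $\tau$. The right side of (\ref{original}), however, is $\hat{\alpha}\leq\alpha(4)/(1-\rho)=72\eta^2=0.0072$. A correction such as the term $\pi_n$ in Theorem \ref{unequal} is therefore unavoidable.

\section{Conclusion}
\label{con}
We proved the convergence bound of HFSL from one descent inequality and one path-length estimate. The estimate treats current and delayed gradients alike, so it removes the separate drift bounds of the original proof, allows any delay within a round, and reduces the error term by at least half. With one more term, the same argument covers workers that perform different numbers of local iterations.

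\appendices
\section{Proof of Theorem \ref{main}}
\label{proof1}
Fix a round $t$ and an iteration $1\leq n\leq N$, and place the origin at $\bm{W}_{t-1}$. Abbreviate $\bm{w}_k=\bm{w}^{n-1}_{k,t}$ and $\bm{z}_k=\bm{z}^n_{k,t}$, and let $\overline{\bm{w}}$ and $\overline{\bm{z}}$ be their averages with the weights $p_k$. The iteration moves $\overline{\bm{w}}$ to $\overline{\bm{w}}-\eta\bm{g}$, where $\bm{g}=\sum_kp_k\nabla F_k(\bm{z}_k)$.

Put $\bm{a}=\nabla F(\overline{\bm{w}})$ and $\bm{v}=\mu(\overline{\bm{w}}-\bm{w}^{\ast})$. By (\ref{upper}) with $L\eta\leq 1$, and by (\ref{lower}) with $\bm{y}=\bm{w}^{\ast}$,
\begin{align*}
\Delta(\overline{\bm{w}}-\eta\bm{g})-\Delta(\overline{\bm{w}})&\leq-\eta\langle\bm{a},\bm{g}\rangle+\frac{\eta}{2}\|\bm{g}\|^2,\\
\mu\eta\,\Delta(\overline{\bm{w}})&\leq\eta\langle\bm{a},\bm{v}\rangle-\frac{\eta}{2}\|\bm{v}\|^2\leq\frac{\eta}{2}\|\bm{a}\|^2.
\end{align*}
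The sum of these two lines is
\begin{equation}
\label{descent}
\Delta(\overline{\bm{w}}-\eta\bm{g})\leq\rho\,\Delta(\overline{\bm{w}})+\frac{\eta}{2}\|\bm{g}-\bm{a}\|^2.
\end{equation}

Let $\ell_k=\sum_{i=1}^{n-1}\|\bm{w}^i_{k,t}-\bm{w}^{i-1}_{k,t}\|$ be the length of the path of worker $k$ from the origin to $\bm{w}_k$. Then
\begin{align}
\frac{\|\bm{g}-\bm{a}\|^2}{L^2}
&\stackrel{(a)}{\leq}\sum_kp_k\|\overline{\bm{w}}-\bm{z}_k\|^2
\stackrel{(b)}{=}\|\overline{\bm{w}}-\overline{\bm{z}}\|^2-\|\overline{\bm{z}}\|^2+\sum_kp_k\|\bm{z}_k\|^2\nonumber\\
&\stackrel{(c)}{\leq}\sum_kp_k\big(\|\bm{w}_k-\bm{z}_k\|^2+\|\bm{z}_k\|^2\big)
\stackrel{(d)}{\leq}\sum_kp_k\ell_k^2.
\label{path}
\end{align}
Here (a) uses the convexity of $\|\cdot\|^2$ and (\ref{lip}), (b) expands the squares, and (c) uses convexity again and drops $-\|\overline{\bm{z}}\|^2$. Step (d) holds because $\bm{z}_k$ lies on the path by (\ref{query}), so that $\|\bm{w}_k-\bm{z}_k\|+\|\bm{z}_k\|\leq\ell_k$.

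The path has $n-1$ steps, each of mean square length at most $\eta^2G^2$, so $\mathbb{E}[\ell_k^2]\leq(n-1)^2\eta^2G^2$ by the Cauchy--Schwarz inequality. Thus (\ref{descent}) and (\ref{path}) give
\begin{equation}
\label{step}
\mathbb{E}[\Delta(\overline{\bm{w}}^n_t)]\leq\rho\,\mathbb{E}[\Delta(\overline{\bm{w}}^{n-1}_t)]+\beta(n).
\end{equation}
The averages form one sequence of $N\tau$ steps from $\bm{W}_0$ to $\bm{W}_{\tau}$, and applying (\ref{step}) along it gives (\ref{new}). The last claim follows from (\ref{beta}).\hfill$\square$

\section{Proof of Theorem \ref{unequal}}
\label{proof2}
Keep the notation of Appendix \ref{proof1}. For a worker with $N_k<n$, set $\bm{z}_k=\bm{W}_{t-1}$. This point lies on the worker's path and was its first query point, so (\ref{path}), the bound on $\mathbb{E}[\ell_k^2]$ and Assumption \ref{bounded} all still apply. The average now moves to $\overline{\bm{w}}-\eta(\bm{g}-\bm{r})$, where $\bm{r}=\sum_{k:N_k<n}p_k\nabla F_k(\bm{z}_k)$. By Minkowski's inequality,
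\begin{equation}
\big(\mathbb{E}\|\bm{g}-\bm{r}-\bm{a}\|^2\big)^{1/2}
\leq\big(\mathbb{E}\|\bm{g}-\bm{a}\|^2\big)^{1/2}+\big(\mathbb{E}\|\bm{r}\|^2\big)^{1/2}
\leq\eta LG(n-1)+\pi_nG.
\end{equation}
Inequality (\ref{descent}) holds with any vector in place of $\bm{g}$. Applying it to $\bm{g}-\bm{r}$ gives (\ref{step}) with $\gamma(n)$ in place of $\beta(n)$, and (\ref{general}) follows.

Now assume (\ref{condition}). It suffices to show that $\gamma(n)\leq\alpha(n)$ for each $n\leq N$. If $\pi_n=0$, this follows from (\ref{beta}). Otherwise $n\geq N^{\min}+1\geq 2$, so $\pi_n\leq\pi_N\leq\eta L(n-2)$ and
\begin{equation}
\gamma(n)\leq\frac{1}{2}\eta^3G^2L^2\big((n-1)+(n-2)\big)^2\leq\eta^3G^2L^2\big((n-1)^2+(n-2)^2\big)\leq\alpha(n),
\end{equation}
where the last step uses $(n-2)^2\leq(n-1)^2$.\hfill$\square$

\end{document}
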